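# Gain-Scheduled PID Policies Match Full-State Optimal Control on Linear Plants of Relative Degree Two

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the best quadratic cost available to a proportional-integral-derivative (PID) policy whose gains are a fixed function of the three PID signals. Such a policy has no clock and no memory beyond the usual integrator. We consider noise-free, continuous-time, single-input single-output linear plants of any order that are minimal, have relative degree two, and have no zero at the origin.

Fix a compact convex set of gains, with nonempty interior, within which the plant can be regulated. We prove that scheduling on the PID signals comes within any factor $1+\varepsilon$ of the best gains chosen with knowledge of the full state. For a large enough gain set, it comes within $1+\varepsilon$ of the linear quadratic regulator (LQR). The schedules are smooth outside the origin and a family of arcs, which almost every trajectory avoids.

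We then show that, among smooth stabilizing schedules with the uniform norm, every local minimizer has the LQR cost. Finally, we show that the LQR cost cannot be approached if the derivative signal is removed or the relative degree exceeds two. The construction uses the plant model and exact measurements, and we do not give a learning algorithm.

## 1 Introduction

The theory of policy optimization for control is most complete when the policy has access to the state. The LQR cost is gradient dominated [8], and output-feedback policies with as many internal states as the plant have no spurious local minima [17]. Linear policies that see only a few outputs are generally suboptimal, and their costs can have several local minima [7].

PID control is the most widely used policy class of the second kind. Sharma, Suttle and Sivaranjani [15] develop policy gradient methods for constant PID gains and compare them with two baselines. One is LQR. The other is a neural network that maps the state to the PID gains, whose landscape they expect to contain local optima and to lack gradient dominance. These comparisons raise two questions. How much performance does the PID architecture give up once its gains may vary? And does letting them vary create local minima, or remove them?

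In this paper, we answer both questions for gains that depend only on the error, its integral and its derivative. Such a policy sees three coordinates of a state of arbitrary dimension, so one would expect a loss. We show that the loss can be made arbitrarily small. A small variation of the proportional gain makes the plant write its hidden state into the fine digits of its own PID signals, where the policy can read it. Under Assumption 2.1, and with exact measurements, our contributions are as follows.

- **Full-state performance from three signals.** Within a prescribed convex gain set in which the plant can be regulated, scheduling on the PID signals has the same optimal infinite-horizon cost as choosing the gains with full information (Theorem 4.1). For large gain sets this cost tends to the LQR cost (Corollary 4.2). Proposition 4.5 shows that the derivative signal, the restriction on the relative degree and, under a nondegeneracy condition, the integral signal are needed.
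- **Optimization landscape.** Every smooth stabilizing schedule that is worse than LQR is improved by an arbitrarily small uniform change of its gains (Theorem 4.3). At constant gains we compute the steepest rate of improvement exactly, and show that it satisfies a gradient dominance inequality relative to the LQR cost (Theorem 4.4).

### 1.1 Related Work

To our knowledge, no earlier result shows that a time-invariant function of a fixed number of outputs approaches the LQR cost on plants of arbitrary order.

**Policy optimization for PID control.** We use a continuous-time formulation, as do Polyak and Khlebnikov [14], whose approach [15] adapts to discrete time. Theorem 4.1 of [15] states gradient dominance relative to the best constant gain. We neither use nor confirm that statement, since our perturbations and our benchmark are different. Félix-Arredondo et al. [9] characterize when nonlinear features improve on PID for a one-step cost with a fixed state distribution. The effect studied here depends on changing that distribution.

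**Nonlinear and time-varying output feedback.** Nonlinear PID designs modulate the gains using full or partial state knowledge [2, 3]. They provide stability and improved damping, but do not identify the best achievable cost. Calafiore and El Ghaoui [5] separate nonlinear from linear static feedback under an input constraint. Hidden states can be recovered using delayed measurements [10], or by periodic controllers that alternate estimation and control and approach LQR performance [13]. We use the same alternation without a delay line, a clock or additional controller states.

**Techniques.** Signaling through a plant goes back to Witsenhausen [16], and coding information in low-order digits to Bismut [4]. We also borrow inf-convolution of value functions from Clarke et al. [6], a second-order sliding law from Levant [12], shifted partitions from Kolmogorov [11], and a volume argument from Aizenman [1]. We prove the versions that we need.

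## 2 Problem Formulation

We consider the problem

$$
\begin{aligned}
&\text{minimize}\quad J=\mathbb E\int_0^\infty \big(g^TQg+Ru^2\big)\,dt,\qquad g=(x,z),\\
&\text{subject to}\quad \dot x=Ax+Bu,\quad y=Cx,\quad \dot z=y,\quad x_0\sim\mathcal D,\quad z_0=0 .
\end{aligned}\tag{1}
$$

Here $x\in\mathbb R^n$, the input $u$ and output $y$ are scalar, $Q\succ0$ and $R>0$. The distribution $\mathcal D$ has a density and a finite second moment. We write the dynamics as $\dot g=\bar Ag+\bar Bu$.

**Assumption 2.1.** The realization $(A,B,C)$ is controllable and observable and has no zero at the origin. Its relative degree is two: $CB=0$ and $CAB\ne0$.

The plant may be unstable and nonminimum phase. The assumption makes $(\bar A,\bar B)$ controllable. Rescaling $u$, we take $CAB=1$, so that

$$
v:=\dot y=CAx,\qquad \dot v=u+d,\qquad d:=CA^2x .
$$

The PID signals are $\xi=(y,z,v)=Hg$. We choose coordinates in which they are three of the coordinates of $g$, so $|\xi|\le|g|$. Let $P$ be the stabilizing Riccati solution for (1), let $L=R^{-1}\bar B^TP$, and let $J^*=\mathbb E\,g_0^TPg_0$ be the LQR cost. Our policies are

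$$
u=-K(\xi)\cdot\xi=-K_P(\xi)\,y-K_I(\xi)\,z-K_D(\xi)\,v. \tag{2}
$$

**Definition 2.2.** A *schedule* is a bounded map $K:\mathbb R^3\to\mathbb R^3$ with $K(2\xi)=K(\xi)$ that is $C^\infty$ outside $S=\{0\}\cup\bigcup_{i\in\mathbb Z}2^iS_0$. Here $S_0$ is a finite union of compact smooth arcs not containing $0$.

- A trajectory is *regular* if $\xi(t)\notin S$ for all $t$.
- The schedule is *admissible* if almost every $x_0$ gives a regular trajectory.
- It is *smooth* if $S_0$ is empty.
- It is *stabilizing* if all regular trajectories, from any initial $g_0$, satisfy $|g(t)|\le c'e^{-ct}|g_0|$ with common constants $c,c'>0$.

Regular trajectories are unique classical solutions. For a smooth schedule, (2) is globally Lipschitz and regular trajectories are dense, so stabilizing means globally exponentially stable.

**The full-information benchmark.** Fix a smooth schedule $K_0$ whose integral gain is nonzero at all points $(0,z,0)$ with $z\neq0$. Fix also a compact convex set $\mathcal K\subset\mathbb R^3$ with $0$ in its interior. We allow gains in $K_0(\xi)+\mathcal K$. With $K_0$ constant, this describes any compact convex gain set with nonempty interior, such as a box of positive gains.

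Let $F(g,k)$ and $\ell(g,k)$ be the vector field and running cost under $u=-(K_0(\xi)+k)\cdot\xi$, and define

$$
V(g_0)=\inf\Big\{\int_0^\infty \ell(g,k)\,dt:\ \dot g=F(g,k(t)),\ \ k(t)\in\mathcal K\text{ measurable}\Big\}. \tag{3}
$$

No policy with these gains can do better than $V$, even if it knows the model, the time and the full state.

Our construction cannot act where $y$ or $z$ vanishes. The next proposition replaces (3) by a dissipation inequality that requires no action there. Put $m(g)=\min(|y|,|z|)/|g|$. All proofs are in the appendix.

**Proposition 2.3.** *Let Assumption 2.1 hold and let $V$ be finite everywhere. For every $\varepsilon>0$ there is $\delta\in(0,1)$ such that, for every $\eta>0$, there exist*

- *a constant $\Lambda>0$,*
- *a locally Lipschitz function $W$ with $0\le W\le(1+\varepsilon)V$ and $W(2g)=4W(g)$,*
- *for each $g\ne0$, a vector $\zeta(g)$ with $|\zeta(g)|\le\Lambda|g|$, and a gain $\kappa(g)\in(1-\delta)\mathcal K$ that is zero when $m(g)\le\delta$,*

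*satisfying*

$$
W(g+\Delta)\le W(g)+\zeta(g)\cdot\Delta+\Lambda|\Delta|^2\quad\text{for all }\Delta, \tag{4}
$$

$$
\zeta(g)\cdot F(g,\kappa(g))+\ell(g,\kappa(g))\le\eta|g|^2 . \tag{5}
$$

The gain $\kappa(g)$ depends on the hidden state. We next reproduce its effect using $\xi$ alone.

## 3 Construction

**The integrator as a clock.** While $y\ne0$, the integral $z$ is monotone. Take $s=|z-z_{\rm in}|$ as the independent variable, where $z_{\rm in}$ is the starting value, and put $p=y|y|/2$. Let $e_P=(1,0,0)$. Under the gain $K_0+k-w\operatorname{sgn}(y)e_P$ we have

$$
p'=v,\qquad v'=w+f(g,k),\qquad f(g,k):=\frac{d-(K_0(\xi)+k)\cdot\xi}{|y|}. \tag{6}
$$

A scheduled change $w$ of the proportional gain is therefore a time-varying feedback for a double integrator. The hidden state enters only through the disturbance $f$.

**Slabs.** Divide $[1,2]$ and $[-2,-1]$ into intervals of length $h$. A *slab* is the set of $\xi$ with $z$ in the interior of one such interval and with $y$ of a given sign. The sign determines the face through which trajectories enter. Algorithm 1 outlines the schedule on one slab, and scaling by powers of two defines it elsewhere.

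**Algorithm 1: Schedule on one slab**

1. **Input:** a small amplitude $a$ and a number $M$. Divide the slab into $M$ equal *layers* in $z$, and carry out steps 2–5 on each.
2. Using $|w|\le a$, gather the trajectories near finitely many points of the $(p,v)$-plane.
3. Let them coast briefly with $w=0$, gather them on a much finer scale, and hold them in disjoint thin tubes. The tube that a trajectory occupies now records a sample of $f$.
4. Repeat step 3 until each tube determines the full state up to a small error. Label the tube with one such state $\hat g$.
5. Continue the tubes through the rest of the layer, which is nearly all of it, with a gain close to $K_0+\kappa(\hat g)$ in each.

Three signals leave enough room because generic curves in three dimensions do not meet. Step 2 is the delicate one, since $a$ may be much smaller than $|f|$. We sort trajectories by the value of $f$ and treat the classes on successively finer scales. A trajectory on the boundary between two classes may be mishandled, but the boundaries shift between layers, so this happens in at most one layer.

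**Theorem 3.1.** *In the setting of Proposition 2.3, fix $\mu\in(0,\delta/2]$. For all small $h$, each slab carries a compactly supported map $k(\xi)\in\mathcal K$, smooth off finitely many arcs and with $\partial_v(k\cdot\xi)$ bounded above, such that:*

*(a) $|k(\xi)|\le\mu$ unless $\min(|y|,|z|)\ge\delta|\xi|/2$.*

*(b) Under the gain $K_0+k$, every trajectory that enters the slab with $m(g_{\rm in})\ge\mu$ and avoids the arcs crosses the slab, and*

$$
W(g_{\rm out})-W(g_{\rm in})+\int\ell\,dt\le2\eta\int|g|^2dt . \tag{7}
$$

## 4 Optimality Analysis

Summing (7) along a trajectory gives our main result.

**Theorem 4.1.** *Let Assumption 2.1 hold, let $V$ be finite everywhere, and let $\varepsilon>0$.*

*(a) There is an admissible stabilizing schedule with $K(\xi)\in K_0(\xi)+\mathcal K$ under which every regular trajectory satisfies*

$$
\int_0^\infty(g^TQg+Ru^2)\,dt\le(1+\varepsilon)V(g_0).
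$$

*(b) Suppose also that $\dot g=F(g,k(t))$ is exponentially stable uniformly over measurable $k(t)\in\mathcal K$. Then there is a smooth stabilizing schedule with $K(\xi)\in K_0(\xi)+\mathcal K$ and $J(K)\le(1+\varepsilon)\,\mathbb E V(g_0)$.*

The finiteness hypothesis holds, for example, if the gain set contains one stabilizing constant gain. For large gain sets it is automatic.

**Corollary 4.2.** *Let Assumption 2.1 hold and let $\varepsilon>0$. There is an admissible stabilizing schedule under which every regular trajectory costs at most $(1+\varepsilon)g_0^TPg_0$. Hence the infimum of $J$ over admissible schedules is $J^*$. For every finite horizon, there is also a smooth schedule whose expected cost over that horizon is at most $(1+\varepsilon)J^*$.*

For a semidefinite weight, such as the output penalty in [15], apply the corollary to $Q+\theta I$ and let $\theta\to0$. The infimum over admissible stabilizing schedules is then at most the cost of any stabilizing linear state feedback.

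### 4.1 Landscape of scheduled PID policies

Because $\mathcal K$ may be arbitrarily small, Theorem 4.1 also gives local information.

**Theorem 4.3.** *Let Assumption 2.1 hold, and let $K_0$ be a smooth stabilizing schedule with $J(K_0)>J^*$. For every $\alpha>0$ there is a smooth stabilizing schedule $K$ with $\|K-K_0\|_\infty\le\alpha$ and $J(K)<J(K_0)$.*

Now let $K_0$ be a constant stabilizing gain with cost matrix $P_0$ and trajectories $g_t$. Let $g_t^*$ denote the LQR trajectories, and define

$$
E_0=\bar B^TP_0-RK_0^TH,\qquad
\Gamma=\min_{|\theta|=1}\mathbb E\int_0^\infty|\theta^Tg_t|\,|\xi_t|\,dt,\qquad
\Sigma^*=\mathbb E\int_0^\infty g_t^*g_t^{*T}dt .
$$

The steepest rate of descent over smooth schedules is

$$
|\nabla J|(K_0)=\lim_{\alpha\downarrow0}\frac1\alpha\Big(J(K_0)-\inf_{\|K-K_0\|_\infty\le\alpha}J(K)\Big).
$$

**Theorem 4.4.** *Under Assumption 2.1, at every constant stabilizing gain $K_0$ this limit exists, $\Gamma>0$, and*

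$$
|\nabla J|(K_0)=2\,\mathbb E\int_0^\infty|E_0g_t|\,|\xi_t|\,dt,\qquad
J(K_0)-J^*\le\frac{\|\Sigma^*\|}{4R\,\Gamma^2}\,|\nabla J|(K_0)^2 . \tag{8}
$$

The ordinary gradient in the three constant gains is $-2\,\mathbb E\int(E_0g_t)\,\xi_t\,dt$, which can vanish by cancellation. The slope in (8) vanishes only when $K_0$ is the LQR controller.

### 4.2 Limits of memoryless policies

In the next result, a policy is any function of the listed signals that is $C^1$ on an open set containing almost every trajectory.

**Proposition 4.5.** *Let the plant be minimal with no zero at the origin. The infimum of $J$ is strictly larger than $J^*$ in each of the following cases.*

*(a) The relative degree is at least three and $u=\pi(y,z,v)$.*

*(b) The relative degree is two and $u=\pi(y,z)$.*

*(c) The relative degree is two, $u=\pi(y,v)$, the density of $\mathcal D$ is everywhere positive, and the functionals $d$ and $Lg$ are linearly independent on $\ker H$.*

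## 5 Examples

**Pendulum on a cart.** With force as input and only the cart position measured, a normalized linear model is

$$
G(s)=\frac{s^2-1}{s^2(s^2-2)} .
$$

Constant gains give the monic characteristic polynomial $s^3(s^2-2)+(K_Ds^2+K_Ps+K_I)(s^2-1)$. It equals $-1$ at $s=1$, so no constant gain is stabilizing. By Corollary 4.2, a schedule on the cart's PID signals comes within one percent of the optimal controller that also measures the pendulum's angle and angular velocity.

**Relative degree one.** Let a minimal plant with no zero at the origin have $CB\ne0$. Attach the usual measurement filter $1/(1+T_fs)$, where $-1/T_f$ is not a plant zero. The filtered plant satisfies Assumption 2.1, so the results apply with the filter state counted as part of $x$.

**General discussion.** The neural baseline in [15] feeds the full state to the network that selects the gains. In our setting, restricting its input to the PID signals does not change the best achievable cost. Theorem 4.3 also shows that a suboptimal local minimum of a parameterized family of smooth stabilizing schedules is caused by the parameterization.

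These are statements about what policies can express. Our schedules vary on very fine scales, and we prove no noise margin, network size bound or convergence rate for training. We also do not prove that smooth schedules approach $J^*$ over the infinite horizon.

## 6 Conclusion

For noise-free minimal linear plants of relative degree two with no zero at the origin, scheduling PID gains on the PID signals is as good as scheduling them on the state. Over smooth stabilizing schedules, the cost has no spurious local minima in the uniform norm. The main open question is how much of this benefit remains at a given sensor resolution or a given Lipschitz bound on the schedule.

## References

[1] M. Aizenman. "A sufficient condition for the avoidance of sets by measure preserving flows in $\mathbb R^n$". In: *Duke Mathematical Journal* 45 (1978).

[2] B. Armstrong, D. Neevel, and T. Kusik. "New results in NPID control: Tracking, integral control, friction compensation and experimental results". In: *IEEE Transactions on Control Systems Technology* 9 (2001).

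[3] B. Armstrong and B. A. Wade. "Nonlinear PID control with partial state knowledge: Damping without derivatives". In: *International Journal of Robotics Research* 19 (2000).

[4] J.-M. Bismut. "An example of interaction between information and control: The transparency of a game". In: *IEEE Transactions on Automatic Control* 18 (1973).

[5] G. C. Calafiore and L. El Ghaoui. "Implicit neural networks as static controllers: Certificates and performance separation". arXiv:2607.11122 (2026).

[6] F. H. Clarke, Yu. S. Ledyaev, E. D. Sontag, and A. I. Subbotin. "Asymptotic controllability implies feedback stabilization". In: *IEEE Transactions on Automatic Control* 42 (1997).

[7] I. Fatkhullin and B. Polyak. "Optimizing static linear feedback: Gradient method". In: *SIAM Journal on Control and Optimization* 59 (2021).

[8] M. Fazel, R. Ge, S. Kakade, and M. Mesbahi. "Global convergence of policy gradient methods for the linear quadratic regulator". In: *International Conference on Machine Learning* (2018).

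[9] F. de J. Félix-Arredondo et al. "Your PID is already a neural network: Learning its gains with only three weights and no teacher". arXiv:2611.16050 (2026).

[10] I. Karafyllis. "Global stabilization by means of discrete-delay output feedback". arXiv:0802.4156 (2008).

[11] A. N. Kolmogorov. "On the representation of continuous functions of many variables by superposition of continuous functions of one variable and addition". In: *Doklady Akademii Nauk SSSR* 114 (1957).

[12] A. Levant. "Sliding order and sliding accuracy in sliding mode control". In: *International Journal of Control* 58 (1993).

[13] D. E. Miller and M. Rossi. "Simultaneous stabilization with near optimal LQR performance". In: *IEEE Transactions on Automatic Control* 46 (2001).

[14] B. T. Polyak and M. V. Khlebnikov. "New criteria for tuning PID controllers". In: *Automation and Remote Control* 83 (2022).

[15] V. K. Sharma, W. A. Suttle, and S. Sivaranjani. "Globally optimal policy gradient algorithms for reinforcement learning with PID control policies". In: *Advances in Neural Information Processing Systems* (2025).

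[16] H. S. Witsenhausen. "A counterexample in stochastic optimum control". In: *SIAM Journal on Control* 6 (1968).

[17] Y. Zheng and Y. Tang. "No spurious local minima in full-order linear quadratic Gaussian control". arXiv:2609.32875 (2026).

## A Appendix

Throughout, $F$ is globally Lipschitz in $g$ and $|F(g,k)|=O(|g|)$. Together with $Q\succ0$, this gives $V(g)\ge c|g|^2$ and shows that trajectories of finite cost tend to zero.

### A.1 Proofs for Section 2

**Proof of Proposition 2.3.** Define

$$
\chi_\delta(g)=(1-\delta)\min\{1,\max\{0,\,m(g)/\delta-1\}\},
$$

which increases as $\delta$ decreases. Let $V_\delta\ge V$ be the value (3) under the restriction $k(t)\in\chi_\delta(g(t))\mathcal K$. The restricted field $F(g,\chi_\delta(g)k)$ is globally Lipschitz in $g$.

*Step 1: from any $g_0\ne0$, the restricted system with $\delta$ small reaches an open set in arbitrarily short time.* Apply $k=0$ and suppose that $y$ vanishes on an initial interval. Then $\xi$ and $u$ are constant there, so $\ddot x=A\dot x$ and $C\dot x=0$. Observability gives $\dot x=0$. Since there is no zero at the origin, $x=0$ and $u=0$. The condition on the integral gain of $K_0$ then gives $z=0$, a contradiction.

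Hence $yz\ne0$ on some arbitrarily early closed interval. On that interval, for small $\delta$, every sufficiently small change of the input is realized by an allowed gain. By controllability, these changes reach an open set $\mathcal O$.

*Step 2: on a finite horizon, restricted trajectories approximate any trajectory of (3) in cost and endpoint.* Use Step 1, and then apply the given signal $k(t)$ from a point of $\mathcal O$. The error tends to zero with the duration of Step 1.

The points of $\mathcal O$ whose trajectories meet $\{y=v=0\}\cup\{y=z=0\}$ lie in a locally Lipschitz image of an $n$-dimensional set. They are therefore null in $\mathbb R^{n+1}$, and we choose another point.

In a neighborhood of its trajectory there is $c>0$ such that $|y|\le c$ implies $|v|\ge c$, and $|z|\le c$ implies $|y|\ge c$. Since $\dot y=v$ and $\dot z=y$, any trajectory in this neighborhood spends time $O(\delta)$ in $\{m\le2\delta\}$. By Gronwall's inequality, replacing $k(t)$ by $\chi_\delta(g)k(t)$ changes the trajectory and its cost by $O(\delta)$.

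*Step 3: $V_\delta$ is continuous for small $\delta$, and $V_\delta/V\to1$ uniformly.* By Step 2, each point of the annulus $1\le|g|\le2$ can be steered into $|g|<1/2$ for some $\delta$. The same signal works for nearby points. Compactness and scaling by powers of two give $V_\delta(g)=O(|g|^2)$, uniformly for small $\delta$. Applying Step 2 to a long initial part of a nearly optimal trajectory now gives $V_\delta\downarrow V$ pointwise.

The horizon-$T$ value $V_\delta^T$ is continuous by Gronwall's inequality. A nearly optimal trajectory for it visits a state with $|g|^2=O(|g_0|^2/T)$, so

$$
V_\delta^T(g_0)\le V_\delta(g_0)\le V_\delta^T(g_0)+O(|g_0|^2/T).
$$

Thus $V_\delta$ is continuous, and the same argument applies to $V$. Dini's theorem on the annulus gives uniform convergence. Fix $\delta$ with $V_\delta\le(1+\varepsilon)V$.

*Step 4: inf-convolution.* Put

$$
W(g)=\min_{\tilde g}\big\{V_\delta(\tilde g)+\Lambda|g-\tilde g|^2\big\},\qquad \zeta(g)=2\Lambda(g-\tilde g),
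$$

where $\tilde g$ is a minimizer. Then $0\le W\le V_\delta$, the scaling law holds, and (4) follows by using $\tilde g$ as a competitor at $g+\Delta$.

We have $\Lambda|g-\tilde g|^2\le V_\delta(g)-V_\delta(\tilde g)$. This first gives $|g-\tilde g|=O(|g|/\sqrt\Lambda)$. Continuity and scaling then give $\Lambda|g-\tilde g|^2=o(|g|^2)$ uniformly as $\Lambda\to\infty$. In particular $|\zeta|\le\Lambda|g|$ for large $\Lambda$, and (4) makes $W$ locally Lipschitz.

Minimality also gives $V_\delta(\tilde g+\Delta)\ge V_\delta(\tilde g)+\zeta\cdot\Delta-\Lambda|\Delta|^2$. Apply this at time $\tau$ along a $\tau^2$-optimal trajectory from $\tilde g$, divide by $\tau$, and let $\tau\to0$. We obtain $k\in\mathcal K$ with

$$
\zeta\cdot F(\tilde g,\chi_\delta(\tilde g)k)+\ell(\tilde g,\chi_\delta(\tilde g)k)\le0 .
$$

Replacing $\tilde g$ by $g$ changes the left side by $O(\Lambda|g-\tilde g|^2+|g||g-\tilde g|)=o(|g|^2)$. So $\kappa(g)=\chi_\delta(g)k$ satisfies (5) for large $\Lambda$. $\square$

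### A.2 Proofs for Section 3

Fix $0<\gamma<a\le1$ and finitely many centers $b_j=b_0+2aj$, with $j$ an integer. Write $X=(p,v)$. We use the following terms.

- A *ripple* on an open interval is a compactly supported function $w(s,X)$ with $|w|\le a$, smooth off finitely many segments, with $\partial_vw$ bounded below.
- A *path* is a solution of $p'=v$, $v'=w+f(s)$ that avoids these segments, where $f$ is continuous.
- A path has *class $j$* if $|f-b_j|\le a-\gamma$ throughout.

Let $\Theta$ be smooth, odd and nondecreasing, with $\Theta=1$ on $[1,\infty)$.

**Lemma A.1.** *For $0<\gamma'<a$ there is $c>0$ with the following property. Let $\rho,T\in(0,1]$ and $r_0=c\min(\rho,T)^2$. For every $r>0$ there are $\iota>0$ and a smooth $\omega:\mathbb R^2\to[-a,a]$ such that every solution of*

$$
e'=\nu,\qquad \nu'=\omega(e,\nu)+f+q,\qquad |f|\le a-\gamma',\qquad \int|q|\le\iota,
$$

*with $|(e,\nu)(0)|\le r_0$ satisfies $|(e,\nu)|<\rho$ for all $s\ge0$, and $|(e,\nu)|\le r$ for $s\ge T$.*

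*Proof.* For $0<\theta\le r_0$ put $\psi(e)=\tfrac12\sqrt{\gamma'}\,e\,(e^2+\theta^2)^{-1/4}$. This function is increasing, with $|\psi(e)|\le\sqrt{|e|}$ and $|\psi\psi'|\le\gamma'/4$. Choose $\iota\le\min\{r_0,\psi(\theta)/4\}$ with $4\iota\sup\psi'\le\gamma'/2$. Set

$$
\sigma=\nu+\psi(e),\qquad \omega=-a\,\Theta(\sigma/\iota).
$$

Suppose that initially $\sigma>\iota$; the case $\sigma<-\iota$ is symmetric. While $\sigma\ge\iota$ we have $\nu\le2r_0-\gamma's$. Hence $e\le O(r_0)$ and $\sigma\le O(\sqrt{r_0})-\gamma's$. So $|\sigma|\le\iota$ is reached within time $O(\sqrt{r_0})$, during which $|\nu|=O(\sqrt{r_0})$ and $|e|=O(r_0)$.

We have $\sigma'=\omega+f+q+\psi'\sigma-\psi\psi'$. Thus $|\sigma|'\le|q|$ whenever $\iota\le|\sigma|\le4\iota$, and $|\sigma|\le2\iota$ from then on.

Since $e'=-\psi(e)+\sigma$, it follows that $|e|'\le-|\psi(e)|/2$ while $|e|\ge\theta$. In that range $|\psi(e)|$ is at least a constant times $\sqrt{|e|}$. Therefore $|e|$ falls to $\theta$ within further time $O(\sqrt{r_0})$ and stays at most $\theta$, while $|\nu|\le|\psi(e)|+2\iota$. Choose $c$ small, and then $\theta$ small in terms of $r$. $\square$

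**Holding paths in tubes.** Take finitely many distinct points and continue each with constant acceleration, obtaining curves $X_i(s)$. Two curves can meet only if the differences of their initial data and accelerations satisfy $(\Delta v)^2=2\,\Delta p\,\Delta b$. This is impossible if $\Delta p=0$, and otherwise excludes one value of $\Delta b$. Generic accelerations therefore give disjoint curves.

To *hold* paths along these curves, take $\rho$ less than a quarter of their minimum distance. Apply $\omega(X-X_i(s))$ within distance $\rho$ of $X_i(s)$, and cut it off smoothly before distance $2\rho$. Switch it on and off quickly enough for the error to be absorbed in $q$. Lemma A.1, with $\gamma'=\gamma/2$, applies to paths of class $j$ whenever the curve's acceleration is within $\gamma/2$ of $b_j$.

**Lemma A.2 (capture).** *For every interval and every bounded set of initial points, there is a finite set $\mathcal P\subset\mathbb R^2$, with one class assigned to each point, such that the following holds. For every $r>0$, some ripple brings every path of every class to within $r$ of a point of that class at the end of the interval.*

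The set $\mathcal P$ does not depend on $r$, which we use repeatedly.

*Proof. A quantizer.* Let $0<\iota\le\beta/4$, and let $\tilde\sigma$ be $\sigma$ minus the nearest point of $\beta\mathbb Z$. Define

$$
\Omega(s,\sigma)=-a\,\Theta(\tilde\sigma/\iota)\;\Theta\Big(\frac{\beta/2-|\tilde\sigma|}{\phi(s)}\Big),\qquad \phi(s)=\frac\beta4\tanh\frac{\gamma|s|}\beta ,
$$

with the last factor equal to $1$ at $s=0$. This function is smooth except where $s=0$ and $\sigma$ is a midpoint of the lattice. The last factor contributes a nonnegative term to $\partial_\sigma\Omega$, so $\partial_\sigma\Omega$ is bounded below.

Suppose that $\sigma'=\Omega+\tilde f$ for $s\ge0$, that $|\tilde f|\le a-\gamma/2$, and that $\sigma(0)$ is not a midpoint. Then $|\tilde\sigma|$ decreases at rate at least $\gamma/2$ until it is at most $\iota$, and it remains so. Indeed, $\phi(s)\le\min(\gamma s/4,\beta/4)$ keeps the last factor equal to $1$ along the solution.

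*One class.* Subtracting a motion of acceleration $b_j$, assume $b_j=0$. Write the interval as $(0,4T)$. For small $\beta$, put $\lambda=\gamma/\beta$ and $\iota=\beta e^{-\lambda T/2}$.

On $[T,2T]$, apply the quantizer to $\sigma=v$ with spacing $\beta$. Each path ends with $v$ within $\iota$ of some $v_i\in\beta\mathbb Z$.

On $[2T,3T]$, put $\nu=v-v_i$ and $e=p-v_is$. In the band $|\nu|\le\beta/3$, apply the quantizer to $\sigma=\nu+\lambda e$ with spacing $\beta/10$, and cut it off before $|\nu|=\beta/2$. The quantizer estimate applies because $\sigma'=w+f+\lambda\nu$ and $|\lambda\nu|\le\gamma/2$. From $\nu'+\lambda\nu=\sigma'$ we get

$$
|\nu|\le|\nu(2T)|+2\sup|\sigma-\sigma(2T)|\le\beta/4,
$$

so the path stays in its band. After time at most $T/2$, $\sigma$ is within $\iota$ of a lattice value $\sigma_*$. Since $e'=\sigma-\lambda e$, at $s=3T$ the pair $(e,\nu)$ is within $O(\iota)$ of $(\sigma_*/\lambda,0)$.

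The finitely many curves $(\sigma_*/\lambda+v_is,\,v_i)$ so reached are at least $\beta^2/10$ apart. Hold the paths along them on $[3T,4T]$. The radius $r_0$ is of order $\beta^4$, which exceeds $O(\iota)$ for small $\beta$. Their endpoints form $\mathcal P$.

Each quantizer is switched on just before its starting time and off at its end, over intervals too short to affect these estimates. All ripples are cut off outside the bounded region visited by the paths.

*Adding a class.* Suppose the lemma holds for a set $\mathcal J$ of classes, and let $j\notin\mathcal J$. Write the interval as $(0,3T)$.

On $(0,T)$, capture class $j$. Continue the resulting points with acceleration $b_j$, which gives a first family of disjoint curves. Let $r_0$ be the radius from Lemma A.1 for holding paths along them.

Choose $T'\le T$ so small that, under any ripple, a class-$j$ path within $r_0/4$ of its curve at time $T$ is within $r_0$ of it at time $T+T'$. On $(T,T+T')$, capture the classes in $\mathcal J$. Continue the resulting points with generic accelerations within $\gamma/2$ of their class centers. This gives a second family of disjoint curves, whose endpoints differ from those of the first. Let $\mathcal P$ consist of all the endpoints.

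Now let $r$ be given, and take $\omega$ and $\iota$ from Lemma A.1 for the first family. Under any ripple, the acceleration of a class-$j$ path relative to a curve of the second family has constant sign and magnitude at least

$$
2a-(a-\gamma)-a-\gamma/2=\gamma/2 .
$$

The path therefore spends time at most $8\rho'/\gamma$ within distance $2\rho'$ of that curve. Choose the tube radius $\rho'$ of the second family so that the sum of these times is at most $\iota/(4a)$.

On $(T+T',3T)$, hold both families. Give the second priority within distance $\rho'$ of its curves, and interpolate convexly out to distance $2\rho'$. Paths with classes in $\mathcal J$ see only their own feedback. Paths of class $j$ see theirs, plus a perturbation of integral at most $\iota/2$. Both end within $r$ of $\mathcal P$, provided the two earlier captures are sufficiently precise. Their precision can be chosen last, since it does not affect their finite sets. $\square$

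**Lemma A.3 (identification).** *Consider (6) with $k=0$ on $(0,T)$. Let $\mathcal X$ be a set of initial states with a common value of $z$ and sign of $y$. Suppose that, under every ripple, their trajectories remain in a fixed compact subset of $\{y\ne0\}$ and are paths of the given classes. For every $\varepsilon'>0$ there are a finite set $\mathcal P$ and labels $\hat g:\mathcal P\to\mathcal X$ such that the following holds. For every $r>0$, some ripple brings the path from each $g\in\mathcal X$ to within $r$ of a point $X\in\mathcal P$ with $|g-\hat g(X)|\le\varepsilon'$.*

*Proof.* Divide $(0,T)$ into intervals of small length $\theta$. On the first, capture the paths onto a set $\mathcal P_1$. Given $\mathcal P_i$ at time $i\theta$, choose $\tau_i<\theta/3$ much smaller than the distances within $\mathcal P_i$, and do the following.

1. Set $w=0$ for time $\tau_i$.
2. Capture the paths onto a set $\mathcal P_i'$ in time $\theta\tau_i$.
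3. Hold them along disjoint curves until time $(i+1)\theta$. This maps $\mathcal P_i'$ bijectively onto a set $\mathcal P_{i+1}$.

The finite sets are chosen in forward order and do not depend on $r$. Given $r$, choose the ripples in backward order. Require each stage to deliver the precision needed by the next, and precision $\theta\tau_i$ or better at $\mathcal P_i$ and $\mathcal P_i'$. Each path is thereby assigned one point in each set.

Consider two paths assigned the same point of $\mathcal P_{i+1}$, possibly for different values of $r$. They share a point of $\mathcal P_i'$, so they are $O(\theta\tau_i)$ apart at the end of stage 1 and $O(\tau_i)$ apart at its start. By the choice of $\tau_i$, they share a point of $\mathcal P_i$. They were therefore at most $2\theta\tau_i$ apart at the start of stage 1. Comparing their increments of $v$, their averages of $f$ over that stage differ by $O(\theta)$.

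Both $X$ and $f$ are Lipschitz in $s$, uniformly over ripples. By backward induction, two paths assigned the same final point have values of $X$ and $f$ that agree to $O(\theta)$ on all of $[0,T]$.

For small $\theta$, this forces their initial states to be within $\varepsilon'$. Otherwise, the Arzelà–Ascoli theorem gives two distinct limiting trajectories of the plant with the same $\xi(s)$ and $d(s)$. They have the same time parameterization $dt=ds/|y|$ and the same input $u=\dot v-d$. Their difference solves $\dot x=Ax$, $Cx=0$ on an interval, contradicting observability.

Label each final point with the initial state of any path assigned to it, and omit unused points from $\mathcal P$. $\square$

**Proof of Theorem 3.1.** The entry states with $m\ge\mu$ form a compact set on which $|g|\ge1$ and $|y|\ge\mu$. For small $h$, every trajectory from this set with gains in $K_0+\mathcal K$ crosses the slab in a time comparable to $h$ and moves by $O(h)$. The constants in this proof may depend on $\mu$ and $\Lambda$, but not on $a$, $M$ or $h$.

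Take $a\le\mu$ with $\pm ae_P\in\delta\mathcal K$, take an integer $M$, and put $\gamma=a/(4M)$. Take $h$ so small that $f(g,k)$ varies by at most $\gamma$ along a crossing, for each fixed $k\in\mathcal K$.

*Classes.* In layer $i=1,\dots,M$, use the centers $b_j=2a(j+i/M)$. Let $\mathcal X_i$ consist of the states on the entry face of that layer that are reachable in such a crossing and satisfy $|f(g,0)-b_j|\le a-2\gamma$ for some $j$. These states meet the hypothesis of Lemma A.3.

A trajectory misses $\mathcal X_i$ for at most one $i$. Otherwise two class boundaries $b_j+a$ from different layers would be within $5\gamma$ of each other, whereas they are at least $2a/M=8\gamma$ apart.

*The schedule.* On the first part of layer $i$, of length $h^2/M$, set $k=-w\operatorname{sgn}(y)e_P$. Here $w$ comes from Lemma A.3 with $\varepsilon'=h^2/M$, cut off away from the crossings so that it vanishes near $y=0$.

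Continue each labeled point through the rest of the layer with a generic constant acceleration within $\gamma$ of $f(\hat g,\kappa(\hat g))$. In disjoint tubes of radius at most $h$ around these curves, set

$$
k=\kappa(\hat g)-\omega\operatorname{sgn}(y)e_P ,
$$

and multiply by cutoffs as before. For a trajectory with label $\hat g$ and small $h$, the disturbance relative to the curve is at most $3\gamma\le3a/4$. So Lemma A.1 with $\gamma'=a/4$ keeps the trajectory in its tube, once $r$ in Lemma A.3 is small enough. Make the switching intervals shorter than $h^2/M$, and short enough to be absorbed in $q$.

By convexity, $k$ takes values in $\mathcal K$. The regularity claims follow from the definition of a ripple. Moreover $|k|\le a\le\mu$ except in tubes with $\kappa(\hat g)\ne0$. Those tubes have $m(\hat g)>\delta$ and lie within $O(h)$ of $H\hat g$, which proves (a).

*Dissipation.* Consider a layer entered in $\mathcal X_i$ with label $\hat g$. Its crossing time $\tau$ is comparable to $h/M$. The entry state is within $O(\tau h)$ of $\hat g$, and $k$ is within $a$ of $\kappa(\hat g)$ except for time $O(\tau h)$. Hence

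$$
g_{\rm exit}-\hat g=\tau F(\hat g,\kappa(\hat g))+O(\tau(a+h)),\qquad
\int\ell\,dt=\tau\,\ell(\hat g,\kappa(\hat g))+O(\tau(a+h)).
$$

By (4), (5) and the Lipschitz property of $W$, this layer contributes at most $\eta\int|g|^2dt+O(\tau(a+h))$ to the left side of (7). The exceptional layer, if there is one, contributes $O(h/M)$. The total is at most

$$
\eta\int|g|^2dt+O\big(h(a+h+1/M)\big).
$$

Since $\int|g|^2dt\ge ch$, choosing $a$ small, $M$ large and then $h$ small proves (b). $\square$

### A.3 Proofs for Section 4

**Proof of Theorem 4.1.** Apply Proposition 2.3 with $\varepsilon/2$, and choose $\eta$, $\mu$ and $h$ small in that order. Let $k$ be given by Theorem 3.1 on each slab, extend it by $k(2\xi)=k(\xi)$, and set it to zero elsewhere. Then $K=K_0+k$ is a schedule.

*Cost.* Fix a regular trajectory. Call a time *covered* if it belongs to a crossing of a scaled slab that was entered with $m\ge\mu$. By scaling, (7) holds on each such crossing.

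Suppose that $t\ge h/\mu$ and $m(g(t))\ge2\mu$. For small $h$ we have $m\ge\mu$ during the preceding time $h/\mu$, and the trajectory entered its current slab within that time. So $t$ is covered.

At every uncovered time $t\ge h/\mu$ we therefore have $m<2\mu\le\delta$, and so $\kappa(g)=0$. By Theorem 3.1(a), either $|k|\le\mu$ or $|\xi|\le4\mu|g|/\delta$. In both cases $|k\cdot\xi|=O(\mu|g|/\delta)$. Inequalities (4) and (5) then give, at almost all of these times and for small $\mu$,

$$
\frac{d}{dt}W+\ell\le\eta|g|^2+O\big((1+\Lambda)\mu/\delta\big)|g|^2\le2\eta|g|^2 .
$$

Uncovered times before $h/\mu$ contribute $O(h)|g_0|^2$. Sum up to arbitrarily large times that are not interior to a covered crossing, and use $W\ge0$. This gives

$$
\Big(1-\frac{2\eta}{\lambda_{\min}(Q)}\Big)\int_0^\infty\ell\,dt\le(1+\varepsilon/2)V(g_0)+O(h)|g_0|^2 .
$$

The cost bound follows because $V(g_0)\ge c|g_0|^2$.

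*Stability.* Apply the cost bound to the tails of the trajectory. Together with $|\dot g|=O(|g|)$, it shows that $\int_t^\infty|g|^2$ is comparable to $|g(t)|^2$. Both therefore decay exponentially, with uniform constants.

*Admissibility.* Off $H^{-1}(S)$, the closed-loop field is smooth and has divergence $\operatorname{tr}\bar A+\partial_vu$. This is bounded below, by Theorem 3.1 and scaling. So, until it reaches $H^{-1}(S)$, the flow shrinks volume by at most a bounded factor on each bounded time interval.

Let $\mathcal E$ be the set of initial states in a fixed ball of $\mathbb R^{n+1}$ that first reach $H^{-1}(S)$ at a time in $[1/T,T]$. Let $\mathcal N_r$ be the $r$-neighborhood of $H^{-1}(S)$ within the bounded region that they visit. The scaled arcs in that region have finite total length, so $\operatorname{vol}\mathcal N_r=O(r^2)$. Each trajectory from $\mathcal E$ spends time at least $cr$ in $\mathcal N_r$ before arriving. Fubini's theorem gives

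$$
cr\operatorname{vol}\mathcal E=O(\operatorname{vol}\mathcal N_r)=O(r^2),
$$

so $\mathcal E$ is null. Thus almost every state in $\mathbb R^{n+1}$ has a regular trajectory.

Near $\{z=0,\ y\ne0\}$ we have $K=K_0$, and the flow is transverse to $\{z=0\}$. A set of irregular initial states of positive measure in this hyperplane would sweep out a set of irregular states of positive volume. This proves (a).

*Smoothing.* Multiply $k$ by a smooth cutoff, invariant under doubling, that vanishes near the arcs and equals one outside a shrinking neighborhood of them. This gives smooth schedules with gains in $K_0+\mathcal K$. On any finite horizon, each regular trajectory is eventually unchanged, so the expected finite-horizon costs converge by dominated convergence. Under the hypothesis of (b), the tails are uniformly small. Starting from (a) with a smaller $\varepsilon$ proves (b). $\square$

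**Proof of Corollary 4.2.** Let $K_0$ be constant with nonzero integral gain, and let $\mathcal K$ be a ball. From any $g_0\ne0$, Step 1 of Section A.1 reaches an open set in arbitrarily short time. Almost every point of that set has an LQR trajectory that avoids $\ker H$, which has codimension three. On any finite horizon, such a trajectory is produced by the bounded gain $(Lg)\,\xi/|\xi|^2$.

So, with a large enough ball, $g_0$ can be steered arbitrarily near the origin at a cost arbitrarily near $g_0^TPg_0$. Repeat Step 3 of Section A.1 with growing balls in place of decreasing $\delta$. It shows that $V$ is finite for large balls and that $V(g)/g^TPg\to1$ uniformly. Now apply Theorem 4.1(a), and use the smoothing step for the finite-horizon claim. $\square$

**Proof of Theorem 4.3.** The integral gain of $K_0$ is nonzero on the $z$-axis away from the origin, since otherwise the loop has a nonzero equilibrium. Let $\mathcal K$ be the ball of radius $\alpha$. Choose a time in which $K_0$ contracts every state by a factor of four. After decreasing $\alpha$, Gronwall's inequality shows that every signal in $\mathcal K$ contracts by a factor of two in that time. So Theorem 4.1(b) applies, and it suffices to prove $\mathbb EV(g_0)<J(K_0)$.

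The states whose $K_0$-trajectories meet $\ker H$ lie in a locally Lipschitz image of an $(n-1)$-dimensional set. Hence almost every $x_0$ has $\xi(t)\ne0$ for all $t$. With positive probability, its cost also exceeds $g_0^TPg_0$. Fix such a trajectory $g$.

For large $T$, there is a strictly cheaper trajectory on $[0,T]$ with the same endpoints and bounded input. To obtain it, follow LQR until time $T-1$ and then steer to $g(T)$. The cost of this last part tends to zero as $T\to\infty$.

By convexity, mixing $g$ with this trajectory with any positive weight lowers the cost and keeps the endpoints. Since $|\xi|$ is bounded below on $[0,T]$, a small enough weight is realized by a signal $k(t)\in\mathcal K$. Continuing with $k=0$ shows that $V(g_0)$ is strictly less than the cost of $K_0$ from $g_0$. For all other initial states it is no larger. $\square$

**Proof of Theorem 4.4.** For any input $u=-K_0\cdot\xi+\Delta$ of finite cost, differentiating $g^TP_0g$ gives

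$$
\int_0^\infty(g^TQg+Ru^2)\,dt=g_0^TP_0g_0+\int_0^\infty\big(2\Delta\,E_0g+R\Delta^2\big)\,dt . \tag{9}
$$

Let $\mathcal K$ be the ball of small radius $\alpha$, so that $|\Delta|\le\alpha|\xi|$. The perturbed trajectory differs from $g_t$ by $O(\alpha|g_0|)$ in $L^2$. Hence

$$
V(g_0)=g_0^TP_0g_0-2\alpha\int_0^\infty|E_0g_t|\,|\xi_t|\,dt+O(\alpha^2|g_0|^2),
$$

where the upper bound uses $k(t)=\alpha\operatorname{sgn}(E_0g_t)\,\xi_t/|\xi_t|$. By Theorem 4.1(b), the infimum of $J$ over smooth schedules within $\alpha$ of $K_0$ is $\mathbb EV(g_0)$. This proves the formula for the slope.

Apply (9) to the LQR input and use $2\Delta E_0g+R\Delta^2\ge-(E_0g)^2/R$. We get $J(K_0)-J^*\le\|\Sigma^*\|\,|E_0|^2/R$. The inequality in (8) follows from $|\nabla J|(K_0)\ge2\Gamma|E_0|$.

Finally, suppose that $\Gamma=0$. Then some unit vector $\theta$ has $\theta^Tg_t=0$ for almost every $x_0$ and all small $t$. Taking $t=0$ shows that $\theta$ has only a $z$-component. Thus $z_t=0$ for small $t$, contradicting $y_0\ne0$. $\square$

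**Proof of Proposition 4.5.** Suppose that $J(\pi_i)\to J^*$. Completing the square gives

$$
J(\pi_i)-J^*=R\,\mathbb E\int_0^\infty(u+Lg)^2dt .
$$

Along a subsequence, the trajectories therefore converge to the LQR trajectories, uniformly on bounded intervals, for $\mathcal D$-almost every $x_0$.

*(a) and (b).* By Egorov's theorem, the convergence is uniform on a compact set $\mathcal E$ of initial states of positive measure on which $y_0$ has a fixed sign. Choose $T$ so small that $y$ keeps this sign on $[0,T]$ for large $i$. Then $z$ is strictly monotone, and the map $(t,x_0)\mapsto g(t)$ is injective on $[0,T]\times\mathcal E$.

In both cases, $u$ does not enter the derivative of any observed signal. The closed-loop divergence is therefore $\operatorname{tr}\bar A$. By Liouville's formula, the image of this map has volume

$$
\int_{\mathcal E}\int_0^T|y_0|\,e^{t\operatorname{tr}\bar A}\,dt\,dx_0,
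$$

independently of $i$. For LQR, the trace is smaller by $L\bar B=\bar B^TP\bar B/R>0$, so its compact image has strictly smaller volume. But the images under $\pi_i$ lie in shrinking neighborhoods of that compact set, a contradiction.

*(c).* By linear independence, there are two initial states $g_0,\tilde g_0$ with the same $\xi$, with $z=0$ and $v>0$, such that

$$
d>\tilde d,\qquad d-Lg_0<\tilde d-L\tilde g_0 .
$$

Over a short range of $y$, their LQR trajectories are graphs $v(y)$ and $\tilde v(y)$. The first passes below the second, and $d>\tilde d$ throughout. Raise the initial velocity of the first slightly. Then there are $y_1<y_2$ in this range with $v(y_1)>\tilde v(y_1)$ and $v(y_2)<\tilde v(y_2)$.

These strict inequalities survive small changes of the initial states and of the trajectories. Since the density is positive, they hold for some pair of trajectories of $\pi_i$ with $i$ large. At the first point after $y_1$ where these two graphs meet, the policy applies the same input to both. There

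$$
\frac{d}{dy}(v-\tilde v)=\frac{d-\tilde d}{v}>0,
$$

which is impossible for a function reaching zero from above. $\square$
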